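\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{Deterministic Eigenvalue and Newton Methods Need $\Theta(\epsilon^{-7/4})$ Steps to Reach Affine-Scaled Stationarity under Bound Constraints in High Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homogeneous second-order descent method finds an $\epsilon$-stationary point of an unconstrained problem by solving $O(\epsilon^{-3/2})$ eigenvalue problems, whatever the dimension. Pei, Lin, Louzeiro and Zhu (2026) extended it to bound constraints by affine scaling, assuming that the iterates stay away from the boundary. We show that without this assumption the best dimension-free rate is $\epsilon^{-7/4}$. We consider all deterministic methods that access the Hessian through exact solutions of arbitrarily scaled and shifted Newton systems, eigenvalue problems, trust-region subproblems and cubic subproblems. On the nonnegative orthant, in dimension polynomial in $1/\epsilon$, each such method needs $\Omega(\epsilon^{-7/4})$ solves merely to bring the Euclidean norm of the negative part of the gradient below $\epsilon$. This holds even if all derivatives up to any fixed order are Lipschitz. A matching upper bound holds for the Coleman--Li scaled gradient with scaling capped at one. For Lipschitz gradients and Hessians we prove two further lower bounds. Randomised methods need $\Omega(\epsilon^{-7/4})$ solves when the answers may carry an arbitrarily small backward error, in a dimension that depends on the error. Deterministic methods based on Newton systems and curvature tests need $\Omega(\epsilon^{-5/3})$ of them to make every component of the gradient at least $-\epsilon$.
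\end{abstract}

\section{Introduction}\label{sec1}
This paper is about the number of second-order steps needed for the problem
\begin{equation}\label{prob}
\underset{x\in\R^n}{\text{minimise}}\ \ f(x)\qquad\text{subject to}\quad l\le x\le u,
\end{equation}
where $f$ is smooth and possibly nonconvex, and the bounds $l<u$ may have infinite entries. We write $\mathcal F$ for the feasible set, $g$ for the gradient of $f$ and $H$ for its Hessian.

Without constraints, cubic regularisation \cite{NP,CGT11} and the homogeneous second-order descent method (HSODM) \cite{HSODM} reach $\|g\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations. The constant is independent of $n$, and each iteration is one tractable matrix computation. For HSODM it is an eigenvalue problem.

Several methods attain the exponent $3/2$ for \eqref{prob}, but each gives something up. Cartis, Gould and Toint \cite{CGT12} count evaluations, and their subproblem is itself a constrained nonconvex problem. Interior methods \cite{HLY,OW,HL} have tractable steps, but rely on a barrier with $n$ terms. In particular, O'Neill and Wright \cite{OW} obtain $g\ge-\epsilon\mathbf 1$ on the orthant, together with scaled optimality conditions, in $\tilde O(n\epsilon^{-1/2}+\epsilon^{-3/2})$ iterations. They regard the dependence on $n$ as an apparently unavoidable consequence of the barrier. Xie and Wright \cite{XW} remove $n$, but only guarantee $g^i\ge-\epsilon^{3/4}$ near the bounds. Pei, Lin, Louzeiro and Zhu \cite{PLLZ} combine HSODM with the affine scaling of Coleman and Li \cite{CL}. Their algorithm SOBASIP uses no barrier and solves one eigenvalue problem per iteration. However, its analysis assumes that the iterates lie in a compact subset of the interior of $\mathcal F$, which excludes convergence to a point with an active bound. It is natural to ask whether a better scaling or step rule could keep all the properties of the unconstrained result.

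The known lower bounds do not decide this. The bound $\Omega(\epsilon^{-3/2})$ of Carmon et al.\ \cite{CDHS1} allows access to the whole Hessian. The larger bounds $\Omega(\epsilon^{-12/7})$ \cite{CDHS2} and $\Omega(\epsilon^{-7/4})$ \cite{Zhou,Zhang} concern first-order methods, and their instances are solved by $O(\epsilon^{-3/2})$ eigenvalue steps. Hamaguchi, Marumo and Takeda \cite{HMT} show that $\Omega(\epsilon^{-2})$ gradients are needed over a known polytope and $\Omega(\epsilon^{-2})$ projections over an unknown convex set. Those results use an unscaled stationarity test and do not cover Newton steps under bounds.

We show that the answer is negative. Our hard objective is essentially a sum of independent functions of two variables, which are tied into a chain only by the constraint $x\ge0$. A signal enters each block of variables along a hidden vector $h$ and leaves along its entrywise absolute value $|h|$. Nonnegativity forces $|h|^\top x\ge h^\top x$, so the signal passes through the block. A Newton or eigenvalue step, on the other hand, is an affine function of $h$ once a few scalars are fixed, and we prove that such a step is almost orthogonal to $|h|$. Each step therefore advances only a constant distance along the chain.

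The resisting oracle, the flat switch and the soft normalisation of $x$ used below are adapted from \cite{CDHS1,CDHS2}. The idea of obtaining the exponent $7/4$ by joining long quadratic segments with nonconvex terms is due to Zhou \cite{Zhou}. Our algorithm adapts restarted momentum with averaging \cite{LL} and the detection of negative curvature from past iterates \cite{CUPG}.

The contributions of the paper are the following. The model of computation is given in Definition~\ref{def:call}, and $\Delta$ bounds the initial optimality gap.
\begin{itemize}
\item Every deterministic method in the model needs $\Omega(\Delta\epsilon^{-7/4})$ exact solves to find $x\ge0$ with $\|g(x)_-\|\le\epsilon$, in dimension polynomial in $\Delta/\epsilon$ (Theorem~\ref{thm1}). This condition is implied by the Coleman--Li test, the projected gradient test and the test of \cite{HL}. The bound holds under Lipschitz derivatives of any fixed order. By contrast, without constraints, Lipschitz third derivatives allow even gradient methods to reach $\tilde O(\epsilon^{-5/3})$ \cite{CUPG}.
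\item For Lipschitz gradients and Hessians, the same bound holds for randomised methods if the answers have backward error $\zeta$. Any $\zeta>0$ is allowed, and the dimension is then also polynomial in $1/\zeta$ (Theorem~\ref{thm2}).
\item For the same function class, deterministic methods based on Newton systems and curvature tests need $\Omega(\Delta\epsilon^{-5/3})$ of them to reach $g\ge-\epsilon\mathbf 1$ (Theorem~\ref{thm3}). For such methods, the dependence on $n$ seen in \cite{OW} cannot be removed by abandoning the barrier.
\item The exponent $7/4$ is attained on every box for the Coleman--Li test with scaling capped at one (Theorem~\ref{thm4}).
\end{itemize}

Section~\ref{sec2} sets up the model and states the algorithm. Section~\ref{sec3} contains two preliminary lemmas. The lower bounds are proved in Section~\ref{sec4}, and the algorithm is analysed in Section~\ref{sec5}.

\subsection{Notations}
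The Euclidean norm and the norms it induces are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Components of vectors carry superscripts. The operations $|y|$, $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$ act entrywise. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_j$, and $P_X$ is the projection onto a closed convex set $X$.

\section{Development of the model and the algorithm}\label{sec2}
Fix an integer $p\ge2$ and a number $\Delta\ge1$. We consider problems \eqref{prob}, with a given point $x_0\in\mathcal F$, under the following assumptions.

\medskip
\noindent\textbf{(A1)} The derivatives of $f$ of orders $1,\dots,p$ are $1$-Lipschitz on $\R^n$.

\noindent\textbf{(A2)} $f(x_0)-\inf_{\mathcal F}f\le\Delta$.
\medskip

\noindent A common Lipschitz constant other than one is handled by rescaling $f$.

\begin{definition}\label{def:g}
For $x\in\mathcal F$, let $\delta^i(x)=x^i-l^i$ if $g^i(x)\ge0$, and $\delta^i(x)=u^i-x^i$ otherwise. The scaled gradient has components
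\[
\overline g^i(x)=\min\{1,\delta^i(x)\}^{1/2}g^i(x).
\]
\end{definition}
This is the vector $D(x)^{-1}g(x)$ of \cite{CL,PLLZ} with the entries of $D^{-1}$ capped at one. Thus $\|\overline g\|\le\|D^{-1}g\|\le\max\{1,\|D^{-1}\|\}\|\overline g\|$, and \cite{PLLZ} assumes that $\|D^{-1}\|$ is bounded. On the orthant $\R^n_+$ we have
\begin{equation}\label{dual}
\|g(x)_-\|\le\|\overline g(x)\|.
\end{equation}

\begin{definition}\label{def:call}
In one \emph{call}, a method chooses a point $x\in\R^n$, a matrix $G\in\R^{n\times n'}$ with $n'\le10n$, a symmetric matrix $C$ and a vector $b$. With $B=G^\top H(x)G+C$, it asks for one of the following vectors $z$.
\begin{enumerate}
\item[(Q1)] \emph{Newton system:} a solution of $Bz=b$ or, if there is none, a vector with $Bz=0$ and $b^\top z\ne0$.
\item[(Q2)] \emph{Curvature test:} a vector with $z^\top Bz<0$, or $z=0$ if $B\succeq0$.
\item[(Q3)] \emph{Spectral subproblem:} a global minimiser of $\frac12z^\top Bz-b^\top z$ on the unit sphere or on the unit ball, or a global minimiser of $\frac12z^\top Bz-b^\top z+\frac13\|z\|^3$.
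\end{enumerate}
The method receives $f(x)$, $g(x)$, $z$ and $H(x)Gz$. If $z$ is not unique, any valid choice may be returned. Values and gradients at points in the span of the earlier points $x$ and steps $Gz$ are free. All computation on the information received is also free.
\end{definition}

An iteration of SOBASIP, including its line search, is one call. In the notation of \cite{PLLZ}, it is the sphere problem with
\[
b=0,\qquad G=[D_k^{-1},\,0],\qquad C=\begin{bmatrix}\overline C_k&\overline g_k\\ \overline g_k^\top&-\delta\end{bmatrix}.
\]
Barrier Newton steps, reduced Newton steps on a face, ellipsoidal trust-region steps and Hessian-vector products (take $n'=1$) also cost one call each. The model does not allow a method to read all entries of $H$ at once. Some such restriction is necessary, since $O(\epsilon^{-3/2})$ full Hessians suffice when arbitrary subproblems may be solved \cite{CGT12,HMT}.

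We shall use the standard characterisation of (Q3) \cite{MS,Hager,CGT11}. A vector $z$ is a global minimiser if and only if there is a scalar $\theta$ with
\begin{equation}\label{opt}
(B+\theta I)z=b,\qquad B+\theta I\succeq0,
\end{equation}
and a side condition holds. The side condition is $\|z\|=1$ for the sphere, $\min\{\theta,1-\|z\|\}=0$ for the ball, and $\theta=\|z\|$ for the cubic model. It does not involve $B$.

Algorithm~\ref{alg} gives the matching upper bound. It applies momentum to the quadratic model, but keeps the velocity in a cone, so that a variable near a bound can only move away from it.

\begin{algorithm}[ht]
\caption{Monotone momentum}\label{alg}
Given $x_0\in\mathcal F$ and $\epsilon\in(0,1]$, set $N=\lceil\epsilon^{-1/4}\rceil$, $r=1/(12N^2)$ and $E=r^3/3$. For $k=0,1,\dots$, perform the steps below, passing to the next $k$ as soon as $x_{k+1}$ is defined.
\begin{enumerate}
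\item Let $Q(d)=g(x_k)^\top d+\frac12d^\top H(x_k)d$ and
\[
\mathcal K=\{d:\ d^i\ge0\text{ if }x_k^i-l^i<r,\ \ d^i\le0\text{ if }u^i-x_k^i<r\}.
\]
Set $d_0=v_0=0$. For $j=0,\dots,N-1$, let $v_{j+1}$ be the projection of $v_j-\nabla Q(d_j+v_j)$ onto $\{v\in\mathcal K:\|v\|\le r/(3N)\}$, and set $d_{j+1}=d_j+v_{j+1}$.
\item Let $\mathcal T=\{2d_j-d_i,\ d_j+2Nv_j:\ 0\le i\le j\le N\}$. If some $d\in\mathcal T$ has $Q(d)\le-E$, set $x_{k+1}=x_k+d$.
\item Let $\bar d=\frac1N\sum_{j<N}(d_j+v_j)$ and $\bar x=x_k+\bar d$. Evaluate $g$ and $\delta$ at $\bar x$. If $\sum_i|g^i|\min\{|g^i|,\delta^i\}>4r^3$, set $x_{k+1}=P_{\mathcal F}(\bar x-g)$.
\item Let $\hat x^i=P_{\mathcal F}(\bar x-g)^i$ if $|g^i|\ge r$, and $\hat x^i=\bar x^i$ otherwise. Put
\[
X=\operatorname{diag}\big(\min\{1,\hat x^i-l^i,u^i-\hat x^i\}\big),\qquad Y=\operatorname{diag}\big(\min\{1,X_{ii}/(3r)\}\big).
\]
Compute a leftmost unit eigenvector $z$ of $YH(\hat x)Y$, signed so that $g(\hat x)^\top Yz\le0$. If its eigenvalue is below $-2r$, set $x_{k+1}=\hat x+3rYz$. Otherwise \textbf{return} $\hat x$.
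\end{enumerate}
\end{algorithm}

\section{Preliminary Results}\label{sec3}
We use two published results. The first is Talagrand's inequality \cite[Theorem 2.1.13]{Tao}. If a random vector $y$ has independent entries bounded by $s^{-1/2}$ in absolute value, and $\varphi$ is convex and $L$-Lipschitz, then
\begin{equation}\label{tal}
\Pr\big(|\varphi(y)-\E\varphi(y)|\ge\gamma\big)\le c_1\exp(-c_2s\gamma^2/L^2)\qquad\text{for all }\gamma>0,
\end{equation}
with absolute constants $c_1,c_2>0$. In particular, the variance of $\varphi(y)$ is $O(L^2/s)$. The second is that $L$ real polynomials of degree at most $d$, in a fixed number $k$ of variables, take $O((Ld)^k)$ sign patterns in $\{-,0,+\}^L$ \cite{Warren,PR}.

Let $\mathcal H\subset\R^m$ consist of the vectors with $s$ entries equal to $s^{-1/2}$, $s$ entries equal to $-s^{-1/2}$, and zeros elsewhere. The first lemma says that no small algebraic family of affine maps can recover $|h|$ from $h$, even if the member of the family is chosen after seeing $h$.

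\begin{lemma}\label{lem:lock}
There is an absolute constant $c_0$ with the following property. Let $V\subset\R^m$ be a subspace, and let the entries of $F(\theta)\in\R^{m\times m}$ and $y_0(\theta)\in\R^m$ be polynomials of degree at most $m^2$ in $\theta\in\R^5$. Suppose that $0<\eta<1$, $s\ge c_0\eta^{-4}\log m$ and $m\ge c_0\eta^{-2}(s+\dim V)$. Let $h$ be uniform on $\mathcal H$ and $w=|h|$. Then, with probability at least $1-1/m$, we have $\|P_Vh\|\le\eta$, $\|P_Vw\|\le\eta$ and
\begin{equation}\label{lock}
|w^\top y|\le\eta\|y\|\qquad\text{for every }y=F(\theta)h+y_0(\theta),\ \theta\in\R^5.
\end{equation}
\end{lemma}
\begin{proof}
Put $\gamma=\eta/14$. After multiplying $F$ and $y_0$ by a sixth parameter, it suffices to treat $\|y\|=1$.

We first replace $F$ by bounded matrices. With $R=(I+\gamma^2FF^\top)^{-1}$, define
\[
A=RF,\quad Z=I-R,\quad Z'=\gamma^2F^\top RF,\quad a=Ry_0,\quad a'=\gamma^2F^\top Ry_0.
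\]
The singular value decomposition of $F$ shows that $\|A\|\le1/(2\gamma)$, and that $Z$ and $Z'$ have the same eigenvalues, all in $[0,1]$. If $h\in\mathcal H$ and $y=Fh+y_0$ is a unit vector, then
\begin{equation}\label{split}
y=Ah+a+Zy,\qquad \|Ah+a\|=\|Ry\|\le1,\qquad \|Z'h+a'\|=\gamma^2\|A^\top y\|\le\gamma/2.
\end{equation}
Since $\|h\|=\sqrt2$, all entries of the tuple $(A,Z,Z',a,a')$ then lie in $[-2/\gamma,2/\gamma]$.

Divide this cube into cells of side at most $\gamma/(3m)$. The entries of the tuple are rational functions of $\theta$ of degree $O(m^3)$, with the positive denominator $\det(I+\gamma^2FF^\top)$. Hence the cell of the tuple is determined by the signs of $O(m^3/\gamma^2)$ polynomials in six variables, and only $m^{O(1)}$ cells are visited. Fix one tuple of the family in each visited cell. This choice does not depend on $h$.

For the moment, let the entries of $h$ be independent, taking each of the values $\pm s^{-1/2}$ with probability $s/m$ and the value $0$ otherwise. Then
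\[
\E h=0,\qquad \E hh^\top=\tfrac2mI,\qquad \|\E w\|=2\sqrt{s/m}\le\gamma,\qquad \operatorname{Cov}(w)\preceq\tfrac2mI.
\]
Consider one fixed tuple and put $\nu=\sqrt{2/m}\,\|Z\|_F$. We have $\E\|Ah+a\|\ge\|a\|$, $\E\|Zw\|\le\nu+\gamma$ and $\E\|Z'h+a'\|^2\ge\nu^2$. The variance of $\|Z'h+a'\|$ is at most $\gamma^2$, so its mean is at least $\nu-\gamma$. By \eqref{tal}, except with probability $O(e^{-c_2s\gamma^4})$,
\begin{equation}\label{events}
\|Ah+a\|\ge\|a\|-\gamma,\quad \|Z'h+a'\|\ge\nu-2\gamma,\quad \|Zw\|\le\nu+2\gamma,\quad |w^\top a|\le2\gamma\|a\|.
\end{equation}
In the same way $\|P_Vh\|,\|P_Vw\|\le3\gamma$, because both means are at most $\gamma+\sqrt{2\dim V/m}\le2\gamma$. Given $w$ with $\|w\|^2=2$, the quantity $w^\top Ah$ is a Rademacher sum whose squared coefficients add up to at most $1/(2\gamma^2s)$. So $|w^\top Ah|\le\gamma$ except with probability $2e^{-s\gamma^4}$.

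The numbers of positive and negative entries of $h$ take at most $(m+1)^2$ joint values, of which $(s,s)$ is the most likely. Thus conditioning on $h\in\mathcal H$ multiplies probabilities by at most $(m+1)^2$. If $c_0$ is large, all the above estimates hold for all the fixed tuples with conditional probability at least $1-1/m$.

Assume that they hold. Take any $\theta$ with $\|y\|=1$, and replace its tuple by the fixed tuple in the same cell. Then \eqref{split} gives
\[
\|y-Ah-a-Zy\|\le2\gamma,\qquad\|Ah+a\|\le1+\gamma,\qquad\|Z'h+a'\|\le2\gamma.
\]
By \eqref{events}, $\|a\|\le2$ and $\nu\le4\gamma$. Therefore
\[
|w^\top y|\le|w^\top Ah|+|w^\top a|+\|Zw\|+2\sqrt2\gamma\le\gamma+4\gamma+6\gamma+3\gamma=\eta.\qedhere
\]
\end{proof}

The second lemma will be used to hide negative curvature from eigenvalue computations.

\begin{lemma}\label{lem:la}
\begin{enumerate}
\item[(1)] Every subspace of $\R^n$ of dimension at least $K\ge1$ contains a unit vector $q$ with $\|q\|_\infty\le K^{-1/2}$.
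\item[(2)] If $A\succeq0$ and $A-LL^\top$ has at most $K$ negative eigenvalues, then $A\succeq L(I-R)L^\top$ for some orthogonal projector $R$ of rank at most $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
A vertex of the intersection of the subspace with $[-1,1]^n$ has at least $K$ entries equal to $\pm1$. Normalising it proves (1).

For $\tau>0$, the matrix $I-(A+\tau I)^{-1/2}LL^\top(A+\tau I)^{-1/2}$ has at most $K$ negative eigenvalues. Hence $L^\top(A+\tau I)^{-1}L$ has at most $K$ eigenvalues above one. Let $R_\tau$ project onto their eigenspaces. Then $\|(A+\tau I)^{-1/2}L(I-R_\tau)\|\le1$, that is, $A+\tau I\succeq L(I-R_\tau)L^\top$. Any limit point of $R_\tau$ as $\tau\to0$ proves (2).
\end{proof}

\section{Lower complexity bounds}\label{sec4}
In this section $\mathcal F=\R^n_+$ and $x_0=0$. Calls may be made at any point, so interior methods are covered. We first construct a chain in few variables, then lift it to $\R^n$, and finally choose the lifting in response to the calls.

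\subsection{Analysis of the chain}
Let $t\ge2$ be even, let $J\ge1$, and put $T=Jt$. Split $\{1,\dots,T\}$ into $J$ \emph{segments} of $t$ consecutive indices. Choose $\lambda\in\{t^{-1/2},t^{-1}\}$ and put $\Lambda=t/\lambda^2$. Let $\lambda_i=1$ if $i$ is the first or last index of a segment, and $\lambda_i=\lambda$ otherwise. For $\xi=(\alpha_1,\omega_1,\dots,\alpha_T,\omega_T)\in\R^{2T}$, write
\[
A_i=\alpha_i/\lambda_i,\qquad W_i=\omega_i/\lambda_i,\qquad W_0=1.
\]
The chain is
\begin{equation}\label{Phi}
\Phi(\xi)=\sum_{i\equiv1\ (\mathrm{mod}\ t)}S(W_{i-1},A_i,W_i)+\frac t2\sum_{i\not\equiv1\ (\mathrm{mod}\ t)}(W_{i-1}-A_i)^2,
\end{equation}
where the \emph{switch} $S$ is one of two functions.

To define them, fix nondecreasing $C^\infty$ functions $\psi$ and $\chi$ as follows. We take $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$. The function $\chi$ is odd, equals the identity on $[-2,2]$, is constant on $[3,\infty)$ and satisfies $|\chi|\le3$. Write $\bar y=\Lambda\chi(y/\Lambda)$. The \emph{flat switch} and the \emph{cubic switch} are, respectively,
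\begin{align*}
S(W,A,W')&=A^2-5\psi(W)(\chi(A)+3)+31,\\
S(W,A,W')&=20\bar W^3-13\bar W^2\bar A-56\bar W^2+(\bar W')^3+56^3.
\end{align*}
The flat switch is used only with $p=2$, and the cubic switch with any $p\ge2$. We call $\xi$ \emph{admissible} if, for all $i$, we have $W_i\ge A_i$ in the flat case and $W_i\ge|A_i|$ in the cubic case.

We record two features of $\Phi$. First, distinct switches have disjoint variables, and so do distinct squares in \eqref{Phi}. The cubic switch is $\Lambda^3$ times a function of $\xi/\Lambda$ whose derivatives are bounded independently of $\Lambda$. Hence
\begin{equation}\label{der}
\|\nabla^k\Phi\|=O(\Lambda^{3-k})\qquad(2\le k\le p+1),
\end{equation}
with constants depending only on $p$. Second, the term $(\bar W')^3$ can be grouped with the square that follows it. Thus
\begin{equation}\label{links}
\Phi(\xi)=\text{constant}+\phi_1(\alpha_1)+\sum_{i=2}^T\phi_i(\omega_{i-1},\alpha_i),
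\end{equation}
where $\phi_i(0)=0$ and $\nabla\phi_i(0)=0$ for $i\ge2$. For these $i$ we have $\nabla^2\phi_i(0)\succeq0$, except at a cubic switch. There $i$ is odd and $\nabla^2\phi_i(0)=\operatorname{diag}(-112,0)$.

\begin{lemma}\label{lem:chain}
If $\xi$ is admissible, then $\Phi(\xi)\ge1$. If also $W_T\le1$, then there is a set $\mathcal I$ contained in one segment such that
\begin{equation}\label{slope}
\sum_{i\in\mathcal I}\Big(\frac{\partial\Phi}{\partial A_i}+\frac{\partial\Phi}{\partial W_i}\Big)\le-1.
\end{equation}
\end{lemma}
\begin{proof}
At an admissible point, each switch satisfies $S\ge1$ and
\begin{align}
\partial_1S&\le0&&\text{if }W\le1\text{ and }W'\le2,\label{S1}\\
\partial_2S+\partial_3S&\le-1&&\text{if }W\ge1\text{ and }W'\le2.\label{S2}
\end{align}
For the flat switch, $S\ge1$ and \eqref{S1} are immediate, and \eqref{S2} says that $2A-5\chi'(A)\le-1$ for $A\le2$. For the cubic switch, the left sides of \eqref{S1} and \eqref{S2} equal $W(60W-26A-112)$ and $3(W')^2-13\bar W^2$, and both bounds follow. Moreover $(\bar W')^3-13\bar W^2\bar W'\ge-19\bar W^3$, so $S\ge\bar W^3-56\bar W^2+56^3\ge1$. This proves $\Phi\ge1$.

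Suppose that \eqref{slope} fails for every $\mathcal I$. We show by backward induction that the last index $j$ of every segment satisfies $W_j\le1$ and $\pi_j:=\partial\Phi/\partial W_j\le0$. This holds for $j=T$, since $\pi_T=0$. Assume it for the segment $\{a,\dots,j\}$. For $a<i\le j$, the sum in \eqref{slope} over $\{i,\dots,j\}$ telescopes to $-t(W_{i-1}-A_i)+\pi_j$. It exceeds $-1$, so
\[
W_{i-1}\le A_i+1/t\le W_i+1/t.
\]
Hence $W_a\le2$. The sum over the whole segment is $(\partial_2S+\partial_3S)(W_{a-1},A_a,W_a)+\pi_j$. It also exceeds $-1$, so $W_{a-1}<1$ by \eqref{S2}. If $a>1$, then \eqref{S1} gives $\pi_{a-1}\le0$ and the induction continues. At $a=1$ we obtain $W_0<1$, a contradiction.
\end{proof}

\subsection{Analysis of the lifted function}
Let $n=Tm$, and view $\R^n$ as $T$ blocks of size $m$. Put
\[
s=\lceil m^{1/4}\rceil,\qquad K=\lceil m^{1/2}\rceil,\qquad\eta=m^{-1/20},\qquad\kappa=m^{-1/60}.
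\]
A quantity is called \emph{negligible} if it is bounded, uniformly in $x$, by $T^cm^{-1/60}$, where $c$ depends only on $p$. Note that $\Lambda\le T^3$.

Let $h_i$ and $w_i$ be vectors in block $i$, of norm at most $\sqrt2$, such that $h_i$ has at most $s$ positive entries and
\begin{equation}\label{hw}
h_i^\top(h_i)_+=w_i^\top(h_i)_+=1,\qquad w_i\ge h_i\ \ \text{(flat case)},\qquad w_i\ge|h_i|\ \ \text{(cubic case)}.
\end{equation}
For example, $h_i\in\mathcal H$ and $w_i=|h_i|$ qualify. Let $\tilde h_i$ and $\tilde w_i$ lie in block $i$, within distance $2\eta$ of $h_i$ and $w_i$. Define $U=[h_1,w_1,\dots,h_T,w_T]$, and $\tilde U$ likewise, so that $\|U\|\le2$ and $\|\tilde U-U\|\le3\eta$.

Let $\mathcal Q$ be an orthonormal set of at most $T$ vectors $q$ with $\|q\|_\infty\le K^{-1/2}$. We call them \emph{decoys}. They will supply directions of negative curvature that are useless for minimisation over the orthant. Put $\beta=224$ in the cubic case and $\beta=0$ in the flat case. With $\sigma(x)=(1+\kappa^2\|x\|^2)^{1/2}$, define
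\begin{align}
\hat f(x)&=\sigma(x)^2\,\Phi\big(\tilde U^\top x/\sigma(x)\big)+\Gamma(x),\label{fhat}\\
\Gamma(x)&=\beta T\Lambda K^{-1/2}\,\mathbf 1^\top x+\beta\Lambda^2\sum_{q\in\mathcal Q}\big(\cos(q^\top x/\Lambda)-1\big).\notag
\end{align}
The factor $\sigma$ prevents a method from magnifying the difference $\tilde U-U$ by taking $x$ very large.

\begin{lemma}\label{lem:lift}
Let $\xi=U^\top x/\sigma(x)$. For $0\le k\le p+1$,
\begin{equation}\label{exp}
\nabla^k(\hat f-\Gamma)(x)=\sigma(x)^{2-k}\Big(\nabla^k\Phi(\xi)[U^\top\cdot,\dots,U^\top\cdot]+\text{negligible}\Big).
\end{equation}
Moreover, there is $M$ depending only on $p$ such that the following hold for $m\ge T^M$.
\begin{enumerate}
\item[(1)] $\|\nabla^k\hat f\|\le M\Lambda^{3-k}$ on $\R^n$ for $2\le k\le p+1$.
\item[(2)] $\hat f(0)\le MJ$, and $\hat f\ge0$ on $\R^n_+$.
\item[(3)] If $x\ge0$ and $w_T^\top x\le\sigma(x)$, then there is a set $\mathcal I$ contained in one segment such that $d=\sum_{i\in\mathcal I}\lambda_i(h_i)_+$ satisfies $d^\top\nabla\hat f(x)\le-1/2$.
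\end{enumerate}
\end{lemma}
\begin{proof}
We first prove \eqref{exp} with $\tilde U$ and $\tilde\xi=\tilde U^\top x/\sigma$ in place of $U$ and $\xi$. Write $\Phi$ as a quadratic form plus a bounded function $\Psi$ such that $\partial_j\Psi$ vanishes wherever the $j$th variable exceeds $3\Lambda$ in absolute value. For the quadratic form the identity is exact.

A partial derivative of order $j$ of $(y,\sigma)\mapsto\sigma^2\Psi(y/\sigma)$ is $\sigma^{2-j}$ times a combination of terms $(y/\sigma)^\mu\,\partial^\nu\Psi(y/\sigma)$, with multi-indices $\mu\le\nu$ and $|\nu|\le j$. By the vanishing property, these terms are bounded by a power of $T$. Also $\|\nabla^j\sigma\|=O(\kappa^j\sigma^{1-j})$, because $\sigma$ is the Euclidean norm of $(1,\kappa x)$. Now apply the chain rule. The term in which $\sigma$ is never differentiated is the main term. Every other term is at most $T^{O(1)}\kappa\sigma^{2-k}$.

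Next, $\|\xi\|$ and $\|\tilde\xi\|$ are $O(1/\kappa)$, and $\|\tilde\xi-\xi\|\le3\eta/\kappa$. On this region $\|\nabla\Phi\|\le T^{O(1)}/\kappa$, and the derivatives of orders $2$ to $p+2$ are at most $T^{O(1)}$. Replacing $\tilde U,\tilde\xi$ by $U,\xi$ therefore costs at most $T^{O(1)}\eta/\kappa^2$, which is negligible. This proves \eqref{exp}.

Since $\mathcal Q$ is orthonormal, $\|\nabla^k\Gamma\|\le\beta\Lambda^{2-k}$ for $k\ge2$. Together with \eqref{der}, \eqref{exp} and $\sigma\ge1$, this gives (1).

Every entry of $\nabla\Gamma$ lies in $[0,2\beta T\Lambda K^{-1/2}]$ and $\Gamma(0)=0$, so $\Gamma\ge0$ on $\R^n_+$. For $x\ge0$ the point $\xi$ is admissible by \eqref{hw}. Lemma~\ref{lem:chain} and \eqref{exp} with $k=0$ give $\hat f(x)\ge0$. Also $\hat f(0)=\Phi(0)=O(J)$, which proves (2).

For (3), take $\mathcal I$ from Lemma~\ref{lem:chain}. By \eqref{hw}, $(U^\top d)^\top\nabla\Phi(\xi)$ is the left side of \eqref{slope}. As $\|d\|_1\le t\sqrt s$, the term $d^\top\nabla\Gamma$ is negligible. Now use \eqref{exp} with $k=1$.
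\end{proof}

\subsection{Analysis of the calls}
\begin{lemma}\label{lem:oracle}
Let $m\ge T^M$ with $M$ sufficiently large, and consider a deterministic method that makes fewer than $T/2$ calls. There are a function \eqref{fhat}, with $h_i\in\mathcal H$ and $w_i=|h_i|$, and valid answers for it, such that the output $x$ satisfies $w_T^\top x\le\sigma(x)$.
\end{lemma}
\begin{proof}
Append calls at the output point so that there are exactly $T/2$ calls. We maintain a subspace $V_j$ of each block $j$, initially zero, and write $V_j^\perp$ for its orthogonal complement in that block. To \emph{record} a vector means to add its $j$th block to $V_j$ for every $j$ for which $\tilde w_j$ has not yet been chosen. The $k$th call fixes the vectors of blocks $i=2k-1$ and $i+1$. Let its data be $(x,G,C,b)$.

\emph{Step 1: the point.} Record $x$, and let $P$ project onto $V_i^\perp$. For a candidate $h\in\mathcal H$, let $f_h$ be obtained from \eqref{fhat} by deleting the terms $\phi_j$ with $j>i$, using the decoys chosen so far, and setting $\tilde h_i=Ph$. This is a fixed function of $x$ and $\tilde h_i^\top x$, and $\tilde h_i^\top x=0$ at the point of the call. So, with $\hat h=G^\top Ph$,
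\begin{equation}\label{B0}
G^\top\nabla^2f_h(x)G+C=B_0+a\hat h^\top+\hat ha^\top+\rho\hat h\hat h^\top,
\end{equation}
where $B_0$, $a$ and $\rho$ do not depend on $h$.

\emph{Step 2: the decoys (cubic case only).} Let $\Pi$ project onto $\bigoplus_{j>i}V_j^\perp$. If $n'\ge K+2$, let $Y$ be spanned by orthonormal eigenvectors for the $K+2$ smallest eigenvalues of $B_0-\beta G^\top\Pi G$, and let $\mu$ be the largest of these eigenvalues. If moreover $\dim(\Pi GY)\ge K+1$, use Lemma~\ref{lem:la}(1) twice to choose two orthonormal decoys in $\Pi GY$, and record them. In all other cases choose no decoy. This step does not change $V_i$.

Let $Z$ project onto the span of the new decoys, with $Z=0$ if there are none. They are orthogonal to $x$. Including them therefore turns \eqref{B0} into
\[
B_h=B_1+a\hat h^\top+\hat ha^\top+\rho\hat h\hat h^\top,\qquad B_1=B_0-\beta G^\top ZG.
\]
In the flat case we use the same notation, with $B_1=B_0$.

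We claim that in the cubic case, for every $h$ and $\theta$,
\begin{equation}\label{few}
B_h+\theta I\succeq0\ \Longrightarrow\ B_h+\theta I-\beta G^\top\Pi G\text{ has at most }K+5\text{ negative eigenvalues}.
\end{equation}
This is trivial if $n'<K+2$. Otherwise the space of $z\in Y$ with $\Pi Gz\in\operatorname{range}Z$ has dimension at least two, whether or not decoys were chosen. It contains a unit vector $z$ with $\hat h^\top z=0$, and for this vector
\[
z^\top B_hz=z^\top(B_0-\beta G^\top\Pi G)z\le\mu.
\]
Hence $\theta\ge-\mu$, so $B_0+\theta I-\beta G^\top\Pi G$ has at most $K+1$ negative eigenvalues. Since $B_h-B_0$ has rank at most four, \eqref{few} follows.

\emph{Step 3: the answer.} As $\mathcal H$ is finite, we can fix a vector $b'$ that is not orthogonal to the leftmost eigenspace of any $B_h$. Apply Lemma~\ref{lem:lock} in block $i$ to $V_i$ and the family
\begin{equation}\label{family}
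y=PG\operatorname{adj}(B_1+\theta_0I)\,(\theta_1G^\top Ph+\theta_2a+\theta_3b+\theta_4b'),
\end{equation}
where $\operatorname{adj}$ denotes the adjugate. Its degree is at most $n'\le m^2$. Let $h_i=h$ satisfy the conclusions of the lemma, and put $w_i=|h|$ and $\tilde h_i=Ph$.

Suppose that $B_h+\theta I$ and $B_1+\theta I$ are invertible, and that $z$ is a multiple of $(B_h+\theta I)^{-1}(b+\tau b')$. Then $(B_1+\theta I)z$ lies in the span of $\hat h,a,b,b'$. So $PGz$ has the form \eqref{family}, and
\begin{equation}\label{good}
|w_i^\top PGz|\le\eta\|PGz\|.
\end{equation}
The inequality passes to limits of such vectors. We check that each type of call has an answer for $B_h$ that satisfies it.

For (Q1), take the limit as $\theta\to0$ of $(B_h+\theta I)^{-1}b$ if the system is solvable, and of $\theta(B_h+\theta I)^{-1}b$ otherwise. For (Q3), replace $b$ by $b+\tau b'$. For all small $\tau>0$ this vector is not orthogonal to the leftmost eigenspace of $B_h$, so \eqref{opt} forces $B_h+\theta I\succ0$. A small perturbation of $\theta$ makes $B_1+\theta I$ invertible as well, so the minimiser satisfies \eqref{good}. As $\tau\to0$, these minimisers stay bounded and accumulate at a minimiser for $b$. Finally, (Q2) is answered by solving the sphere problem with $b=0$, and we treat it as that problem from now on.

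Give this answer $z$, with the value, gradient and Hessian product of the function built so far. Record $Gz$, and let $\tilde w_i$ be the projection of $w_i$ onto the new $V_i^\perp$. The only direction added to $V_i$ is $PGz$. Thus \eqref{good} gives $\|\tilde w_i-w_i\|\le2\eta$.

\emph{Step 4: protecting the answer (cubic case, type (Q3) only).} Let $\theta$ be the multiplier in \eqref{opt}. By \eqref{few}, Lemma~\ref{lem:la}(2) applies to $B_h+\theta I$ and $L=\sqrt\beta G^\top\Pi$, with $K+5$ in place of $K$. Record a basis of the range of $R$. If $\Pi'$ projects onto the new space $\bigoplus_{j>i}V_j^\perp$, then $\Pi'\preceq\Pi(I-R)\Pi$, and so
\begin{equation}\label{slack}
B_h+\theta I\succeq\beta G^\top\Pi'G.
\end{equation}

\emph{Step 5: the even block.} By Lemma~\ref{lem:lock}, choose $h_{i+1}\in\mathcal H$ such that $h_{i+1}$ and $w_{i+1}=|h_{i+1}|$ are within $\eta$ of $V_{i+1}^\perp$. Let $\tilde h_{i+1}$ and $\tilde w_{i+1}$ be their projections onto $V_{i+1}^\perp$.

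Each call records at most $K+9$ vectors. Hence $\dim V_j\le T(K+9)$, and the hypotheses of Lemma~\ref{lem:lock} hold throughout.

It remains to show that the answer to the $k$th call is valid for the final function. The part added after that answer consists of the terms $\phi_j$ with $j>i$ and the later decoys. It involves only vectors orthogonal to all the points and steps of the first $k$ calls. By \eqref{links}, its value and gradient vanish on the span of these points and steps. So all values and gradients, including the free ones, are correct.

The Hessian of the added part at $x$ is
\[
H'=\sum_{j>i}[\tilde w_{j-1},\tilde h_j]\,\nabla^2\phi_j(0)\,[\tilde w_{j-1},\tilde h_j]^\top-\beta\sum_{q\text{ later}}qq^\top.
\]
Thus $H'Gz=0$. This preserves the Hessian product, the answer to (Q1) and the equation in \eqref{opt}. In the flat case $H'\succeq0$, so the inequality in \eqref{opt} is preserved too. In the cubic case, the negative terms of $H'$ come from the later decoys and from terms $-112\,\tilde w_j\tilde w_j^\top$ with $j>i$ even. By construction these vectors are mutually orthogonal and lie in the range of $\Pi'$, and $\|\tilde w_j\|^2\le2$. Hence $H'\succeq-\beta\Pi'$, and \eqref{slack} preserves the inequality.

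Finally, the output $x$ is orthogonal to $\tilde w_T$, so $w_T^\top x\le\eta\|x\|\le\sigma(x)$.
\end{proof}

\subsection{The lower bounds}
\begin{theorem}\label{thm1}
For every $p\ge2$ there is $c>0$ with the following property. For all $\Delta\ge1$ and $0<\epsilon\le c$ there is a dimension $n\le(\Delta/\epsilon)^{1/c}$ such that, for every deterministic method making at most $c\Delta\epsilon^{-7/4}$ calls, there are a problem on $\R^n_+$ satisfying (A1)--(A2) and valid exact answers for which the output $x\ge0$ satisfies
\[
\|\overline g(x)\|\ge\|g(x)_-\|>\epsilon.
\]
\end{theorem}
\begin{proof}
Use the cubic switch and $\lambda=t^{-1/2}$, so that $\Lambda=t^2$. Let $M$ be an integer large enough for Lemmas~\ref{lem:lift} and~\ref{lem:oracle}. Let $t$ be the largest even integer with $6M\Lambda^2\epsilon<1$, and put $J=\lfloor\Delta\Lambda^3\rfloor$, $m=T^M$ and
\begin{equation}\label{scale}
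f(x)=\frac{\hat f(\Lambda x)}{M\Lambda^3}.
\end{equation}
Then $t=\Theta(\epsilon^{-1/4})$ and $T=Jt=\Theta(\Delta\epsilon^{-7/4})$. Parts (1) and (2) of Lemma~\ref{lem:lift} give (A1) and (A2).

A call for $f$ is a call for $\hat f$ with $x$ and $G$ rescaled, so Lemma~\ref{lem:oracle} applies to any method with fewer than $T/2$ calls. At its output, Lemma~\ref{lem:lift}(3) gives $d\ge0$ with $d^\top g(x)\le-1/(2M\Lambda^2)$. The vectors $(h_i)_+$ are orthonormal, so $\|d\|^2\le2+t\lambda^2=3$. Hence $\|g(x)_-\|\ge1/(6M\Lambda^2)>\epsilon$, and \eqref{dual} completes the proof.
\end{proof}

We say that an answer has \emph{backward error} $\zeta$ if it is a valid answer for some function $\tilde f$ such that
\[
\|\nabla^k\tilde f(x)-\nabla^kf(x)\|\le\zeta(1+\|x\|)^{2-k}\qquad\text{for all }x\text{ and }k=0,1,2.
\]

\begin{theorem}\label{thm2}
Let $p=2$. There is $c>0$ with the following property. For all $\Delta\ge1$, $0<\epsilon\le c$ and $0<\zeta\le1$ there is a dimension $n\le(\Delta/(\epsilon\zeta))^{1/c}$ such that, for every randomised method making at most $c\Delta\epsilon^{-7/4}$ calls, there are a problem on $\R^n_+$ satisfying (A1)--(A2) and a rule for answering calls and evaluations with backward error $\zeta$, for which the output $x\ge0$ satisfies $\|g(x)_-\|>\epsilon$ with probability at least $0.99$.
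\end{theorem}
\begin{proof}
Use the flat switch, with $\lambda$, $t$ and $J$ as in Theorem~\ref{thm1}, and let $m$ be a large power of $\lceil T/\zeta\rceil$. Draw $h_1,\dots,h_T$ independently and uniformly from $\mathcal H$, and put $w_i=|h_i|$. Let $f$ be given by \eqref{fhat} and \eqref{scale} with $\tilde U=U$. This function is independent of the random choices of the method.

Fix those choices, and run the construction of Lemma~\ref{lem:oracle} with the drawn vectors. The subspace and the family to which Lemma~\ref{lem:lock} is applied in block $i$ depend only on $h_1,\dots,h_{i-1}$. So the construction succeeds with probability at least $1-T/m\ge0.99$. On this event, its answers are valid for the function $\tilde f$ built from the projected matrix $\tilde U$. Here $\Gamma=0$, and \eqref{exp} has the same main term for both functions. Thus all answers have backward error $\zeta$ for $f$, provided the power defining $m$ is large enough. Lemma~\ref{lem:lift}(3), applied with $\tilde U=U$, then gives $\|g(x)_-\|>\epsilon$ as before.

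The answering rule returns the constructed answer whenever it is defined and has backward error $\zeta$, and an exact answer otherwise. Averaging over the random choices of the method shows that some fixed $h_1,\dots,h_T$ has the required property.
\end{proof}

For the componentwise test, the direction $d$ must have bounded $\ell_1$ norm. We achieve this for calls of types (Q1) and (Q2) by using vectors $h_i$ with at most two nonzero entries.

\begin{theorem}\label{thm3}
Let $p=2$. There is $c>0$ with the following property. For all $\Delta\ge1$ and $0<\epsilon\le c$ there is a dimension $n\le(\Delta/\epsilon)^{1/c}$ such that, for every deterministic method making at most $c\Delta\epsilon^{-5/3}$ calls, all of type (Q1) or (Q2), there are a problem on $\R^n_+$ satisfying (A1)--(A2) and valid exact answers for which the output $x\ge0$ satisfies $\min_ig^i(x)<-\epsilon$.
\end{theorem}
\begin{proof}
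Use the flat switch and $\lambda=1/t$, so that $\Lambda=t^3$. We follow Lemma~\ref{lem:oracle} with new Steps 3 and 5. The candidates are now the vectors $h=e_j-e_{j'}$, $j\ne j'$, in block $i$, and $B_h$ is the matrix \eqref{B0}.

We claim that there is a space $L_0$ of dimension at most two, independent of $h$, with the following property. For each $h$ there is a vector $y$ such that the calls for $B_h$ and $B_{-h}$ both have an answer in $L_0+\R y$.

For (Q1), put $L_\theta=(B_0+\theta I)^{-1}\operatorname{span}\{a,b\}$ for small $\theta>0$. Both vectors $(B_{\pm h}+\theta I)^{-1}b$ lie in $L_\theta+\R(B_0+\theta I)^{-1}\hat h$. Let $L_0$ be the limit of $L_\theta$ along a suitable sequence $\theta\to0$. Along a subsequence, the larger spaces converge to a space of the form $L_0+\R y$. It contains the answers described in the original Step 3.

For (Q2), suppose first that $B_0$ is negative definite on some plane $L_0$. Then any nonzero $z\in L_0$ with $\hat h^\top z=0$ is an answer. Otherwise $B_0+vv^\top\succeq0$ for some $v$. Choose $\theta>0$ so small that $B_h+\theta I\not\succeq0$ for every candidate with $B_h\not\succeq0$, and put $B'=B_0+vv^\top+\theta I\succ0$. For each such candidate there are $z\ne0$ and $\mu<0$ with $(B_h+\theta I)z=\mu B'z$. Then $z^\top B_hz<0$ and $B'z\in\operatorname{span}\{v,a,\hat h\}$. So $L_0=(B')^{-1}\operatorname{span}\{v,a\}$ and $y=(B')^{-1}\hat h$ prove the claim.

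Let $V'$ be the sum of $V_i$ and the $i$th block of $GL_0$. Since $\dim V'\le T+2$, there are two coordinate vectors $e_j,e_{j'}$ of block $i$ whose projections onto $V'$ have norm at most $\eta/2$. Take the corresponding $y$, and let $y'$ be the projection of the $i$th block of $Gy$ onto $(V')^\perp$. Exchanging $j$ and $j'$ changes the sign of $h$ but not $y$, so we may assume $|y'^{\,j}|\le|y'^{\,j'}|$. Choose $\tau\in[-1,1]$ with $y'^{\,j}+\tau y'^{\,j'}=0$, and set
\[
h_i=e_j-e_{j'},\qquad w_i=e_j+\tau e_{j'},\qquad\tilde h_i=Ph_i,\qquad\tilde w_i=w_i-P_{V'}w_i.
\]
Give an answer $z\in L_0+\R y$ and record $Gz$. Then \eqref{hw} holds, the projections move $h_i$ and $w_i$ by at most $\eta$, and $\tilde w_i$ is orthogonal to $V_i$ and to $Gz$. In Step 5, let $h_{i+1}=w_{i+1}$ be a coordinate vector within $\eta$ of $V_{i+1}^\perp$. The answers remain valid because $H'\succeq0$ and $H'Gz=0$.

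Choose $t$, $J$, $m$ and $f$ by the rules in Theorem~\ref{thm1}. Now $t=\Theta(\epsilon^{-1/6})$ and $T=\Theta(\Delta t^{10})=\Theta(\Delta\epsilon^{-5/3})$. Each $(h_i)_+$ is a coordinate vector, so $\|d\|_1\le2+t\lambda=3$. Hence $\min_ig^i(x)\le-1/(6M\Lambda^2)<-\epsilon$.
\end{proof}

\section{Global convergence of the algorithm}\label{sec5}
We now show that the bound in Theorem~\ref{thm1} is attained. The parameters of Algorithm~\ref{alg} satisfy
\[
\frac r{3N}=2\sqrt E,\qquad\frac r{3N^2}=4r^2,\qquad r\le\frac{\sqrt\epsilon}{12}.
\]
All velocities $v_j$ lie in $\mathcal K$. Hence every $d\in\mathcal T$ lies in $\mathcal K$ and has $\|d\|\le r$, so $x_k+d$ is feasible.

\begin{lemma}\label{lem:inner}
Suppose that (A1) holds and that $Q>-E$ on $\mathcal T$. Then $\bar d\in\mathcal K$, $\|\bar d\|\le r/3$,
\[
Q(\bar d)\le2E\qquad\text{and}\qquad\|P_{\mathcal K}(-\nabla Q(\bar d))\|\le4r^2.
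\]
\end{lemma}
\begin{proof}
Write $H=H(x_k)$. For vectors $d,v$ and a number $L>0$ we have the identity
\[
Q(d+Lv)+LQ(d-v)=(1+L)Q(d)+\tfrac12L(L+1)v^\top Hv.
\]
Consequently,
\begin{equation}\label{curv}
d+Lv\in\mathcal T,\quad d-v\in\mathcal T,\quad Q(d)\le E\quad\Longrightarrow\quad v^\top Hv\ge-4E/L.
\end{equation}

Let $y_j=d_j+v_j$ and $\mathcal E_j=Q(d_j)+\frac12\|v_j\|^2$. The vector $v_{j+1}$ minimises the $1$-strongly convex function
\[
v\mapsto Q(y_j)+\nabla Q(y_j)^\top(v-v_j)+\tfrac12\|v-v_j\|^2
\]
over a convex set containing $0$. This function is at least $Q(d_j+v)$, since $\|H\|\le1$. Comparison with $v=0$ gives
\[
\mathcal E_{j+1}\le\mathcal E_j-\tfrac12v_j^\top Hv_j.
\]
By \eqref{curv} with $L=2N$ and induction, $\mathcal E_j\le jE/N\le E$.

Since $Q(d_j)>-E$, we get $\|v_j\|<2\sqrt E$. So the norm constraint on the velocity is never active, and $v_j-\nabla Q(y_j)-v_{j+1}$ lies in the polar cone $\mathcal K^\circ$. Averaging over $j$ gives $-\nabla Q(\bar d)-v_N/N\in\mathcal K^\circ$. Therefore
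\[
\|P_{\mathcal K}(-\nabla Q(\bar d))\|=\operatorname{dist}(-\nabla Q(\bar d),\mathcal K^\circ)\le\|v_N\|/N\le4r^2.
\]

Finally, $\bar d=(d_1+\dots+d_{N-1}+d_{N-1})/N$ is a convex combination $\sum_j\tau_jd_j$. So $\bar d\in\mathcal K$ and $\|\bar d\|\le r/3$. By \eqref{curv} with $L=1$,
\[
Q(\bar d)=\sum_j\tau_jQ(d_j)-\frac14\sum_{i,j}\tau_i\tau_j(d_j-d_i)^\top H(d_j-d_i)\le2E.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm4}
Suppose that (A1)--(A2) hold with $p=2$, and let $0<\epsilon\le1$. For all bounds $l<u$, Algorithm~\ref{alg} stops after $O(\Delta\epsilon^{-3/2})$ iterations and $O(\Delta\epsilon^{-7/4})$ calls, with absolute constants. It returns $\hat x\in\mathcal F$ with
\[
\|\overline g(\hat x)\|\le\epsilon\qquad\text{and}\qquad X^{1/2}H(\hat x)X^{1/2}\succeq-\sqrt\epsilon\,I.
\]
\end{theorem}
\begin{proof}
By (A1), the quadratic Taylor model has error at most $\|d\|^3/6$ in value and $\|d\|^2/2$ in gradient. So a move in Step 2 lowers $f$ by at least $E-r^3/6=r^3/6$. If there is no such move, Lemma~\ref{lem:inner} gives, with $g=g(\bar x)$,
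\begin{equation}\label{xbar}
f(\bar x)\le f(x_k)+r^3,\qquad\|P_{\mathcal K}(-g)\|\le5r^2.
\end{equation}
A projected gradient step on a set of coordinates lowers $f$ by at least half the sum of $|g^i|\min\{|g^i|,\delta^i\}$ over that set. So a move in Step 3 gives $f(x_{k+1})\le f(x_k)-r^3$. For the same reason $f(\hat x)\le f(\bar x)$. The move in Step 4 is feasible because $3rY_{ii}\le X_{ii}$, and it gives
\[
f(x_{k+1})\le f(\hat x)-9r^3+\tfrac92r^3\le f(x_k)-r^3.
\]
Hence there are at most $1+6\Delta/r^3$ iterations. Each needs $N+O(1)$ calls, since the products $H(x_k)v_j$ determine all the required values and gradients of $Q$.

Now consider the last iteration, in which
\begin{equation}\label{small}
\sum_i|g^i|\min\{|g^i|,\delta^i\}\le4r^3<r^2.
\end{equation}
If $|g^i|\ge r$, then \eqref{small} forces $\delta^i<|g^i|$, so coordinate $i$ is moved onto its bound. These distances sum to at most $4r^2$, and therefore $\|g(\hat x)-g\|\le4r^2$.

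Form the scaled gradient at the point $\hat x$, but using the vector $g$. The coordinates with $|g^i|\ge r$ contribute zero. Among the others, those with $-g^ie_i\in\mathcal K$ contribute at most $25r^4$ to the squared norm, by \eqref{xbar}. For the rest, the definition of $\mathcal K$ gives $\delta^i\le r+\|\bar d\|\le2r$. Thus
\[
\delta^i(g^i)^2\le2r\,|g^i|\min\{|g^i|,\delta^i\},
\]
and by \eqref{small} they contribute at most $8r^4$. At a fixed point, the scaled gradient is a $1$-Lipschitz function of the gradient. Hence $\|\overline g(\hat x)\|\le\sqrt{33}\,r^2+4r^2\le\epsilon$.

Finally, let $Y'$ be the entrywise minimum of $X^{1/2}$ and $Y$. The stopping test gives $Y'H(\hat x)Y'\succeq-2rI$. Also
\[
\|X^{1/2}-Y'\|\le\max_{\tau\ge0}\big(\tau-\tau^2/(3r)\big)=3r/4.
\]
As $\|H(\hat x)\|\le1$, we conclude that $X^{1/2}H(\hat x)X^{1/2}\succeq-\frac72rI\succeq-\sqrt\epsilon\,I$.
\end{proof}

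The curvature condition in Theorem~\ref{thm4} scales by the distance to the nearest bound. It is not the sign-dependent curvature condition of \cite{PLLZ}, for which we claim no upper bound. The lower bound does apply to the second-order stationary points of \cite{PLLZ}, since they satisfy $\|\overline g\|=O(\epsilon)$.

\section{Conclusion}
Theorems~\ref{thm1} and~\ref{thm4} determine the dimension-free cost of reaching $\|\overline g\|\le\epsilon$ by deterministic Newton, eigenvalue, trust-region or cubic steps. It is $\Theta(\Delta\epsilon^{-7/4})$ for every order of smoothness $p\ge2$, compared with $O(\Delta\epsilon^{-3/2})$ without constraints. Within this class of methods, a bound of order $\epsilon^{-3/2}$ must therefore involve the dimension or some further property of the problem, such as the distance of the iterates from the boundary.

Three questions remain open. The first is whether randomised methods with exact answers can improve on $\epsilon^{-7/4}$. The second is whether Theorem~\ref{thm3} extends to calls of type (Q3). The third is the smallest dimension in which the exponent exceeds $3/2$, since our dimension is a polynomial of large degree that we have not tried to optimise.

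\end{document}
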